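# Information bounds for misspecified semi-Markov models without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit a smooth parametric model, possibly a wrong one, to a semi-Markov process. The embedded Markov renewal process is assumed only to be stationary and ergodic, with finite mean inter-arrival time. We determine the nonparametric information bound for the Kullback–Leibler parameter. It is finite whenever the maximum likelihood estimator is root-$n$ consistent, but it can be smaller than the sandwich covariance. The estimator attains the bound in all smooth models with finite bound if and only if the process is diffusive, in a sense defined below. Processes with a Harris recurrent, strongly mixing or reversible embedded chain are diffusive, and for them root-$n$ consistency already implies efficiency. For linear functionals and a fixed number of jumps we find the exact variance bound for unbiased estimators. In the stationary first-order autoregression with fair $\pm1$ innovations, the efficiency of the sample mean is $0$ for coefficients in $(0,1/2]$. It is $1$ for coefficients in $(1/2,1)$ outside a set of Hausdorff dimension zero, and it lies strictly between $0$ and $1$ at $(\sqrt5-1)/2$.

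## 1. Introduction

When a parametric model for independent observations is wrong, the maximum likelihood estimator converges to the parameter with the largest Kullback–Leibler (*KL*) information and has a sandwich covariance matrix; see Daniels [6] and Huber [14]. Ogata [19] treats Markov chains. Whether this covariance can be improved is a question about the nonparametric model. Under strong ergodicity assumptions, empirical estimators are shown to be efficient by Penev [20], Bickel [2] and Greenwood and Wefelmeyer [9, 10], and the misspecified maximum likelihood estimator for Markov chains by Greenwood and Wefelmeyer [11]. Müller, Schick and Wefelmeyer [18] give heuristic arguments for semi-Markov processes with a positive Harris recurrent and geometrically ergodic embedded chain.

These arguments perturb the transition distribution and then need an expansion for the stationary law. They do not tell us what the bound is in general, or which property of the process makes maximum likelihood optimal. We answer both questions by perturbing the stationary law of one transition instead.

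Let $E$ be a standard Borel space. Call a distribution $P$ on $E\times E\times(0,\infty)$ *stationary* if its first two marginals are equal, say to $P_1$. Factor it as
$$P=P_1\otimes S,\qquad S(x,dy,du)=Q(x,dy)R(x,y,du).$$
It generates a stationary sequence $\xi_j=(X_{j-1},X_j,U_j)$. Here $X_0,X_1,\dots$ is the embedded Markov chain, and the $U_j$ are the inter-arrival times. Set
$$T_j=U_1+\dots+U_j,\qquad N=N_n=\max\{j:T_j\le n\},\qquad Z_n=X_N .$$
The time horizon $n$ is real, and we observe $X_0,\xi_1,\dots,\xi_N$. Except in Section 5 we assume that the embedded chain is ergodic, in the sense that invariant sets have $P_1$-measure $0$ or $1$, and that $m=\mathrm EU_1<\infty$. Then $n/N\to m$ almost surely.

As in [18], *Model Q* specifies a density $q_\vartheta$ for $Q$, *Model R* a density $r_\vartheta$ for $R$, and *Model S* both. Let $\rho_\vartheta$ be $\log q_\vartheta$, $\log r_\vartheta$ or their sum, respectively. The *KL functional* $K(P)$ maximizes $P[\rho_\vartheta]$, where terms free of $\vartheta$ are dropped. The maximum likelihood estimator $\hat\vartheta$ maximizes $\sum_{j\le N}\rho_\vartheta(\xi_j)$. Write $h^\vee(x,y,u)=h(y,x,u)$, and similarly for measures. We call the model *smooth* if the following conditions hold.

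- The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, and $\rho_\vartheta(x,y,u)$ is twice continuously differentiable in $\vartheta$.
- The first two derivatives are bounded by a function $F$ with $F,F^\vee\in L_2(P)$.
- The maximizer $\vartheta_0=K(P)$ is unique and interior, and $H=-P[\ddot\rho_{\vartheta_0}]$ is invertible.

We then set $f=H^{-1}\dot\rho_{\vartheta_0}$, so that $P[f]=0$.

In Section 2 we find the tangent space of the model of all stationary ergodic laws, and the information bound for $K$. In Section 3 we show that the bound is finite whenever $\hat\vartheta$ is root-$n$ consistent, and we compare it with the sandwich covariance. Section 4 contains the necessary and sufficient condition for optimality. Call $Z$ *diffusive* if the random variables
$$n^{-1/2}\big(g(Z_n)-g(Z_0)\big),\qquad n\ge1,\quad g\in L_2(P_1),\quad \mathrm E\big(g(X_1)-g(X_0)\big)^2\le1, \tag{1}$$
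form a tight family. We prove that $\hat\vartheta$ is efficient in all smooth models with finite bound if and only if $Z$ is diffusive. In Section 5 we obtain an exact finite-sample bound, for which even ergodicity is not needed. Section 6 shows that inefficiency occurs in simple autoregressions, where it depends on arithmetic properties of the coefficient. Section 7 collects remarks.

Three recent papers are close to parts of this work. Bouzebda and Trevezas [4] prove efficiency results for countable chains whose return times have a finite second moment. Sueishi [27] obtains the long-run variance as a bound for strongly mixing sequences satisfying a central limit theorem, using alternatives that need not be Markov. Brown, Rosenthal and Zhou [5] show for Harris ergodic chains that tightness of normalized sums forces a decomposition into a martingale and a coboundary. Our proof of Theorem 2 uses their resolvent of characteristic functions, in continuous time. To our knowledge, the bound for general ergodic processes, the necessary and sufficient condition, and the results of Sections 5 and 6 are new.

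## 2. The information bound

Let $\|\cdot\|$ be the norm of $L_2(P)$, and $L_{2,0}$ the subspace of centered functions. A function on $E$ written without argument is evaluated at $x$. Set
$$Sh(x)=\mathrm E(h(\xi_1)\mid X_0=x),\qquad S^*h(y)=\mathrm E(h(\xi_1)\mid X_1=y),\qquad \nabla g(x,y,u)=g(y)-g(x).$$
We need three subspaces of $L_{2,0}$:
$$V=\{v:Sv=0\},\qquad B=\overline{\{\nabla g:g\text{ bounded}\}},\qquad C=\{s:Ss=S^*s\}.$$
By truncation, $B$ contains $\nabla g$ for each measurable $g$ with $\nabla g\in L_2(P)$. Since $P[s\nabla g]=P_1[g(S^*s-Ss)]$, the space $C$ is the orthogonal complement of $B$ in $L_{2,0}$.

For $s\in C$ let $Ds=s-Ss$ be its projection onto $V$. An element of $V$ is orthogonal to $DC$ exactly when it lies in $B$. Hence
$$V=\overline{DC}\oplus(V\cap B). \tag{2}$$
In [18] the local parameter ranges over all of $V$. We shall see that stationarity leaves only the first summand of (2).

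**Lemma 1.** *A function $h\in L_{2,0}$ belongs to $V+B$ if and only if, for some $c$,*
$$|P[hs]|\le c\|Ds\|,\qquad s\in C.$$
*In this case there is a unique $Ah\in\overline{DC}$ with $h-Ah\in B$. It satisfies $P[hs]=P[Ah\cdot Ds]$, and the smallest $c$ is $\|Ah\|$.*

*Proof.* If $h=v+b$ with $v\in V$ and $b\in B$, then $P[hs]=P[vs]=P[vDs]$. Conversely, the inequality makes $Ds\mapsto P[hs]$ a well-defined bounded functional. Let $Ah\in\overline{DC}$ represent it. Then $h-Ah$ is orthogonal to $C$ and hence lies in $B$. Uniqueness follows from (2). ∎

Suppose a path of stationary laws has Hellinger derivative $s$ at $P$. All these laws integrate $\nabla g$ to zero for bounded $g$, so $s\in C$. Conversely, every $s\in C$ occurs. The signed measure $(1+ts)P$ has equal marginals, and we can make it positive by adding a measure together with its reversal. For $t>0$ set
$$a_t=\big(-\tfrac12-ts\big)^+,\qquad P_{ts}=c_t\big((1+ts+a_t)P+(a_tP)^\vee\big),\qquad c_t=(1+2P[a_t])^{-1}.$$
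On $\{a_t>0\}$ we have $a_t\le t|s|\le 2t^2s^2$. Therefore
$$\|a_t\|=o(t),\qquad P[a_t]=o(t^2). \tag{3}$$
Thus $P_{ts}$ is a stationary law with Hellinger derivative $s$. It dominates $c_tP/2$, and its marginal is equivalent to $P_1$, so it is ergodic if $P$ is. Hence $C$ is the full tangent space. For i.i.d. pairs with equal marginals, this space appears in Peng and Schick [21].

Write $M_k$ and $M_{k,t}$ for the laws of $(\xi_1,\dots,\xi_k)$ under $P$ and $P_{ts}$, and set
$$\Lambda_ks=Ss(X_0)+\sum_{j=1}^kDs(\xi_j).$$

**Lemma 2.** *Let $s\in C$.*

(a) *For fixed $k$, $t^{-1}(M_{k,t}-M_k)\to(\Lambda_ks)M_k$ in total variation as $t\to0$. This needs neither ergodicity nor $m<\infty$.*

(b) *If $t=n^{-1/2}$ and $k/n\to1/m$, then*
$$\log\frac{dM_{k,t}}{dM_k}=n^{-1/2}\sum_{j=1}^kDs(\xi_j)-\frac{\|Ds\|^2}{2m}+o_p(1).$$

(c) *In a smooth model, $K(P_{ts})=\vartheta_0+tP[fs]+o(t)$.*

*Proof.* The marginal of $P_{ts}$ has $P_1$-density $c_tp_t$, where
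$$p_t=1+tSs+Sa_t+S^*a_t\ge\tfrac12 .$$
The transition distribution of $P_{ts}$ dominates $w_tS$, where $w_t=(1+ts+a_t)/p_t>0$. We have
$$w_t-1=\frac{tDs+a_t-Sa_t-S^*a_t}{p_t},\qquad 0\le1-Sw_t\le2S^*a_t .$$
By (3) and dominated convergence, $e_t=w_t-1-tDs$ satisfies
$$\|e_t\|=o(t),\qquad P_1[|Se_t|]=o(t^2). \tag{4}$$
Put $W_0=c_tp_t(X_0)$, $W_j=w_t(\xi_j)$ and $L_k=W_0\cdots W_k$. Then $M_{k,t}-L_kM_k$ is a nonnegative measure of mass $1-\mathrm EL_k$.

(a) Write $L_k-1=\sum_{j=0}^k(W_j-1)\prod_{i>j}W_i$. Since $Sw_t\le1$, multiplication by $\prod_{i>j}W_i$ does not increase the $L_1$-norm of a function of $X_0,\xi_1,\dots,\xi_j$. So we may replace $(W_j-1)/t$ by its $L_1$-limit. The products tend to $1$ in probability, and Scheffé's lemma gives $(L_k-1)/t\to\Lambda_ks$ in $L_1$. In particular, $1-\mathrm EL_k=o(t)$.

(b) By (4), the martingale $\sum_{j\le k}(e_t-Se_t)(\xi_j)$ tends to zero in $L_2$. Also $\sum_{j\le k}Se_t(X_{j-1})$ and $\sum_{j\le k}e_t^2(\xi_j)$ tend to zero in $L_1$. With the ergodic theorem we obtain, in probability,
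$$\sum_{j=1}^k\big(W_j-1-tDs(\xi_j)\big)\to0,\qquad\sum_{j=1}^k(W_j-1)^2\to\frac{\|Ds\|^2}m,\qquad\max_{0\le j\le k}|W_j-1|\to0 .$$
Hence $\log L_k$ has the stated expansion. By the martingale central limit theorem, $L_k$ converges in law to a positive variable with mean one. Fatou's lemma gives $\mathrm EL_k\to1$, so the remaining measure is negligible.

(c) For $|h|\le F$ we have
$$P_{ts}[h]=c_t\big(P[h]+tP[hs]+P[a_t(h+h^\vee)]\big)=P[h]+tP[hs]+o(t),$$
uniformly in $h$. The KL information therefore converges uniformly on $\Theta$, and $K(P_{ts})\to\vartheta_0$. Now expand the likelihood equation:
$$0=P_{ts}[\dot\rho_{\vartheta_0}]-(H+o(1))(K(P_{ts})-\vartheta_0).\qquad∎$$

Set $\Delta_nh=n^{-1/2}\sum_{j\le N}h(\xi_j)$. For $v\in V$ and $k/n\to1/m$, Doob's inequality gives
$$\Delta_nv=n^{-1/2}\sum_{j\le k}v(\xi_j)+o_p(1)\Rightarrow N(0,\|v\|^2/m). \tag{5}$$

An estimator $\hat K$ is *regular* at $P$ with limit $L$ if, for every $s\in C$ and with $t=n^{-1/2}$,
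$$n^{1/2}(\hat K-K(P_{ts}))\Rightarrow L\quad\text{under }P_{ts}.$$

**Theorem 1.** *In a smooth model, an estimator that is regular at $P$ exists if and only if $f\in(V+B)^d$. In this case set*
$$\Sigma=m\,P[Af\,(Af)^\top].$$
*The limit of every regular estimator is then a convolution of $N(0,\Sigma)$ with some distribution. An estimator is regular with limit $N(0,\Sigma)$ if and only if*
$$n^{1/2}(\hat K-\vartheta_0)=m\,\Delta_nAf+o_p(1). \tag{6}$$

We call an estimator satisfying (6) *efficient*. If $f\notin(V+B)^d$, we say that the bound is infinite.

*Proof.* Choose $k=k_n$ with $k/n\to1/m$ and $\Pr(N<k)\to1$. By Lemma 2(b) and contiguity, this probability also tends to one under the local alternatives. On $\{N<k\}$ the data are a function of $\xi_1,\dots,\xi_k$. We may therefore work with the experiments $M_{k,t}$.

Let $\hat K$ be regular. By Lemma 2(c), $n^{1/2}(\hat K-\vartheta_0)$ converges to $L$ under $P$, and to $L+P[fs]$ under the alternative. Suppose $\|Ds\|^2\le m$. By Lemma 2(b), the total variation distance between $M_k$ and $M_{k,t}$ converges to that between $N(0,1)$ and $N(m^{-1/2}\|Ds\|,1)$, which is less than $1/2$. So the laws of $L$ and $L+P[fs]$ are at distance at most $1/2$. The distance between $L$ and $L+z$ tends to one as $|z|\to\infty$. Hence $P[fs]$ is bounded on $\{s\in C:\|Ds\|^2\le m\}$, and Lemma 1 gives $f\in(V+B)^d$.

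Now let $f\in(V+B)^d$. The experiments are locally asymptotically normal on the linear space $DC$, with inner product $m^{-1}P[vv']$. The derivative of $K$ is
$$P[fs]=m^{-1}P[mAf\cdot Ds].$$
Since $Af\in\overline{DC}^{\,d}$, the canonical gradient is $mAf$. The convolution theorem and the characterization of efficient estimators now apply; see [28, Section 3.11], [3] and [17]. By (5) they give the last two assertions. Finally, $\vartheta_0+n^{-1/2}m\Delta_nAf$ satisfies (6) and is therefore regular at $P$. ∎

By the local asymptotic minimax theorem [28, Section 3.11], $N(0,\Sigma)$ also bounds the local minimax risk of arbitrary estimators, for bowl-shaped losses.

## 3. The maximum likelihood estimator

In a smooth model the ergodic theorem holds uniformly in $\vartheta$ for the criterion and its derivatives. Hence $\hat\vartheta\to\vartheta_0$, and the likelihood equation gives, with probability tending to one,
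$$m\,\Delta_nf=(I+o_p(1))\,n^{1/2}(\hat\vartheta-\vartheta_0). \tag{7}$$
So $\hat\vartheta$ is root-$n$ consistent exactly when $\Delta_nf=O_p(1)$ as $n\to\infty$.

**Lemma 3.** *For each measurable $g:E\to\mathbb R$, the family $g(Z_n)$, $n\ge0$, is tight. In particular, $\Delta_n\nabla g=o_p(1)$.*

*Proof.* Extend $(\xi_j)$ and $(T_j)$ to negative indices. For $\delta>0$ and a measurable set $G\subset E$, let $I_{ij}$ be the indicator of
$$\{U_{i+1}>\delta,\ T_j\le T_i+n<T_{j+1},\ X_j\in G\}.$$
Its expectation depends only on $j-i$. The times $T_i$ with $I_{i0}=1$ lie in an interval of length $U_1$ and are more than $\delta$ apart. Therefore
$$\Pr(U_1>\delta,\,Z_n\in G)=\mathrm E\sum_jI_{0j}=\mathrm E\sum_iI_{i0}\le\mathrm E\big[(1+U_1/\delta)1_G(X_0)\big].$$
Take $G=\{|g|>c\}$. Let $c\to\infty$ and then $\delta\to0$. ∎

The sandwich formula of [18] comes from the martingale approximation of Gordin and Lifšic [8]. The next result shows how it must be corrected to become a bound.

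**Corollary 1.** *In a smooth model, suppose that $f=a+\nabla g$ with $a\in V^d$ and $g$ measurable. Then $\hat\vartheta$ is regular with limit $N(0,mP[aa^\top])$, and*
$$\Sigma=mP[aa^\top]-mP[a_0a_0^\top],$$
*where $a_0$ is the componentwise projection of $a$ onto $V\cap B$. Thus $\hat\vartheta$ is efficient if and only if $a_0=0$.*

*Proof.* By (7) and Lemma 3, $n^{1/2}(\hat\vartheta-\vartheta_0)=m\Delta_na+o_p(1)$. Since $P[aDs]=P[fs]$ for $s\in C$, Le Cam's third lemma gives regularity. By (2), $Af=a-a_0$. ∎

Without any martingale approximation we still have the following.

**Theorem 2.** *If $h\in L_{2,0}$ and $\Delta_nh=O_p(1)$ as $n\to\infty$, then $h\in V+B$. Hence the bound is finite in every smooth model in which $\hat\vartheta$ is root-$n$ consistent.*

*Proof.* Let $Y_r=\sum_{j\le N_r}h(\xi_j)$. Choose $c$ with $\limsup_r\Pr(|Y_r|>cr^{1/2})\le1/8$. For $\lambda>0$ set $t=\lambda^{1/2}/(4c)$ and
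$$\phi(x)=\mathrm E\Big(\int_0^\infty\lambda e^{-\lambda r}e^{itY_r}\,dr\Bigm|X_0=x\Big).$$
Then $|\phi|\le1$. Substituting $r=z/\lambda$ and using $|1-e^{iy}|\le\min(2,|y|)$, we get
$$\limsup_{\lambda\to0}|1-P_1[\phi]|\le\frac14+\frac14\int_0^\infty e^{-z}z^{1/2}dz\le\frac12 . \tag{8}$$

Conditioning on the first jump gives
$$\phi=S\big[1-e^{-\lambda u}+e^{-\lambda u}e^{ith}\phi(y)\big].$$
Hence the function $\eta=e^{ith}\phi(y)-\phi(x)$ satisfies
$$S\eta=S\big[(1-e^{-\lambda u})(e^{ith}\phi(y)-1)\big],\qquad P_1[|S\eta|]\le2\lambda m .$$
Because the two marginals of $P$ agree,
$$\|\eta\|^2=-2\operatorname{Re}P_1[\bar\phi\,S\eta]\le4\lambda m .$$
So $\eta/t$ is bounded in $L_2(P)$, and $S\eta/t\to0$ in $L_1(P_1)$.

Take a sequence $\lambda\to0$ along which $\eta/t\to w$ weakly in $L_2(P)$ and $\phi\to\phi_0$ weak$^*$ in $L_\infty(P_1)$. Then $Sw=0$. Consider the identity
$$\frac\eta t=\nabla\frac\phi t+\phi(y)\frac{e^{ith}-1}t . \tag{9}$$
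We have $(e^{ith}-1)/t\to ih$ in $L_2(P)$. Thus (9) shows that $\|\nabla\phi\|=O(t)$, and so $\nabla\phi_0=0$. By ergodicity $\phi_0$ is a constant, and it is nonzero by (8).

The last term of (9) now converges weakly to $i\phi_0h$. Since $B$ is weakly closed, $w-i\phi_0h\in B+iB$. Divide by $i\phi_0$ and take real parts to obtain $h\in V+B$. The second assertion follows from (7). ∎

## 4. Diffusive processes

It remains to decide when the component of $f$ in $B$ can be neglected. Condition (1) is a version, in probability, of Ball's Markov type 2 inequality [1].

**Lemma 4.** *The following are equivalent.*

(i) *$Z$ is diffusive.*

(ii) *$\Delta_nb=o_p(1)$ for all $b\in B$.*

(iii) *$\Delta_nb=O_p(1)$ for all $b\in B$.*

*Proof.* Let $L_0$ be the space of random variables with convergence in probability. Since $N<\infty$, each $\Delta_n$ is a continuous linear map from $B$ to $L_0$. Statement (i) says that the family $\Delta_n$, $n\ge1$, is equicontinuous on the dense subspace $\nabla L_2(P_1)$, and hence on $B$. On that subspace $\Delta_n\to0$ by Lemma 3. So (i) implies (ii), which implies (iii).

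For $1\le n\le n_0$ we have $|\Delta_nb|\le\sum_{j\le N_{n_0}}|b(\xi_j)|$. Under (iii) the family is therefore pointwise bounded in $L_0$. The Banach–Steinhaus theorem for maps from a Banach space into a topological vector space [23, Theorem 2.6] gives equicontinuity, which is (i). ∎

**Theorem 3.** (a) *If $Z$ is diffusive, then in every smooth model the following are equivalent.*

(i) *$\hat\vartheta$ is root-$n$ consistent.*

(ii) *$f\in(V+B)^d$.*

(iii) *There is an estimator that is regular at $P$.*

(iv) *$\hat\vartheta$ is regular and efficient.*

(b) *If $Z$ is not diffusive, there is a smooth one-parameter Model R in which the bound is finite but $\hat\vartheta$ is not even root-$n$ consistent.*

*Proof.* (a) By Theorem 2, (i) implies (ii). By Theorem 1, (ii) and (iii) are equivalent. Under (ii), Lemma 4 gives $\Delta_nf=\Delta_nAf+o_p(1)$. Then (5) and (7) yield (6), which is (iv). Clearly (iv) implies (i).

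(b) By Lemma 4 there is $b\in B$ for which $\Delta_nb$ is not $O_p(1)$. Write $b$ as an almost sure limit of functions $\nabla g_k$, and set it equal to zero where they do not converge. Then $b$ depends only on $(x,y)$, and $b^\vee=-b$.

Let $P_2=P_1\otimes Q$. Choose a piecewise linear increasing bijection $\psi:(0,\infty)\to\mathbb R$ that diverges so slowly at both ends that $\psi(u)$ is square integrable under $P$ and under $P_2^\vee\otimes R$. Set $R\psi(x,y)=\int\psi(u)R(x,y,du)$ where this exists, and zero elsewhere. Put
$$h=\psi(u)-R\psi(x,y)+b(x,y).$$
Then $h,h^\vee\in L_2(P)$ and $h-b\in V$. With $\varphi$ the standard normal density,
$$r_\vartheta(x,y,u)=\psi'(u)\,\varphi(h(x,y,u)-\vartheta),\qquad\vartheta\in[-1,1],$$
is a probability density in $u$. It defines a smooth Model R with $\vartheta_0=0$ and $f=h\in V+B$. By (5), $\Delta_nf=\Delta_nb+O_p(1)$. Now apply (7). ∎

The next result gives two classes of diffusive processes. Both conditions concern only the embedded chain. Call this chain *strongly ergodic* if
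$$\Pr(X_0\in G_k,\,X_1\notin G_k)\to0\quad\text{implies}\quad P_1(G_k)P_1(G_k^c)\to0 .$$
It satisfies the *sector condition* if, for some $\kappa$,
$$|P_1[h\,(I-Q)g]|\le\kappa\|\nabla h\|\,\|\nabla g\|,\qquad g,h\in L_2(P_1).$$

**Proposition 1.** *The process $Z$ is diffusive in each of the following cases.*

(a) *The embedded chain is strongly ergodic. This includes all positive Harris recurrent chains and all strongly mixing chains, with no condition on rates.*

(b) *The embedded chain satisfies the sector condition. This includes all reversible chains.*

Part (a) rests on an argument of Schmidt [24] from ergodic theory. Part (b) uses the forward and backward martingales of Lyons and Zheng [16]; compare also Kipnis and Varadhan [15] and Varadhan [29].

*Proof.* (a) For positive Harris chains and for strongly mixing chains,
$$\varepsilon_k=\sup_G\Big|\frac1k\sum_{i=1}^k\Pr(X_0\in G,X_i\notin G)-P_1(G)P_1(G^c)\Big|\to0 .$$
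The inequality $P_1(G)P_1(G^c)\le k\Pr(X_0\in G,X_1\notin G)+\varepsilon_k$ then gives strong ergodicity.

Assume strong ergodicity. Let $h_k$ have median zero and $\|\nabla h_k\|\to0$. For $\delta>0$,
$$\int_0^\delta P\big(h_k(y)\le c<h_k(x)\big)\,dc\le P[|\nabla h_k|]\to0 .$$
So there are $c_k\in(0,\delta)$ such that the sets $G_k=\{h_k>c_k\}$ satisfy $\Pr(X_0\in G_k,X_1\notin G_k)\to0$. As $P_1(G_k)\le1/2$, we get $P_1(G_k)\to0$. The same applies to $-h_k$. Hence $h_k\to0$ in probability.

Given $b\in B$, we can therefore choose $g_k$ with $\nabla g_k\to b$ so fast that, after adding constants,
$$P_1(|g_{k+1}-g_k|>2^{-k})\le2^{-k}.$$
Then $g_k$ converges almost surely to some $g$, and $b=\nabla g$. Apply Lemmas 3 and 4.

(b) For reversible chains, $P_1[h(I-Q)g]=\frac12P[\nabla h\nabla g]$, so the sector condition holds. Assume the condition, fix $g$, and put $\psi=(I-Q)g$. By the Riesz theorem there is $b\in B$ with $\|b\|\le\kappa\|\nabla g\|$ and $P_1[h\psi]=P[b\nabla h]$ for all $h\in L_2(P_1)$. This means that $\psi=S^*b-Sb$. We obtain
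$$g(X_k)-g(X_0)=\sum_{j=1}^k\big(g(X_j)-Qg(X_{j-1})\big)-\sum_{j=0}^{k-1}\psi(X_j)$$
and
$$\sum_{j=0}^{k-1}\psi(X_j)=\sum_{j=1}^k\big(b(\xi_j)-Sb(X_{j-1})\big)-\sum_{j=1}^k\big(b(\xi_j)-S^*b(X_j)\big)+S^*b(X_0)-S^*b(X_k).$$
The three sums over $1\le j\le k$ consist of forward or backward martingale differences. Use Doob's inequality for them, and bound the maximum of the squared boundary terms by their sum. This gives
$$\mathrm E\max_{k\le l}\big(g(X_k)-g(X_0)\big)^2\le c\,l\,\|\nabla g\|^2,\qquad l\ge1,$$
with $c$ depending only on $\kappa$. Since $\sup_{n\ge1}N_n/n$ is almost surely finite, the family (1) is tight. ∎

## 5. Finite samples

In this section $P$ is an arbitrary stationary law. We observe $\xi_1,\dots,\xi_k$ for a fixed $k\ge1$, and we estimate $P[h]$ for some $h\in L_2(P)$. Let $\mathcal U_k$ consist of the estimators
$$\frac1k\sum_{j=1}^kh(\xi_j)+Y,$$
where $Y$ is a bounded statistic with mean zero under every stationary Markov renewal law. For bounded $h$ these are all the bounded unbiased estimators. The corresponding problem for linear estimators of the mean of a time series goes back to Grenander [12].

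The operator $J=D^*D$ on $C$ is self-adjoint, with spectrum in $[0,1]$. Let $h_C$ be the projection of $h$ onto $C$, and let $\nu$ be the spectral measure of $J$ at $h_C$.

**Theorem 4.** *For every stationary $P$, every $h\in L_2(P)$ and every $k\ge1$,*
$$\inf_{T\in\mathcal U_k}\operatorname{Var}T=\int_{[0,1]}\frac{\nu(d\lambda)}{1+(k-1)\lambda}. \tag{10}$$
*The infimum is the same if $Y$ must have mean zero under all stationary sequences, Markov or not. As $k\to\infty$, $k$ times (10) increases to $\|A(h-P[h])\|^2$ if $h-P[h]\in V+B$, and to infinity otherwise.*

*Proof.* Let $s\in C$. Orthogonality of martingale increments gives
$$\mathrm E(\Lambda_ks)^2=\|Ss\|^2+k\|Ds\|^2=P\big[s\,(I+(k-1)J)s\big].$$
Next, $\mathrm E(\Lambda_js\mid\xi_j)=s(\xi_j)$ for all $j$. This holds for $j=1$. If it holds for $j$, then
$$\mathrm E(\Lambda_js\mid\xi_{j+1})=S^*s(X_j)=Ss(X_j),$$
and adding $Ds(\xi_{j+1})$ gives it for $j+1$. Later increments have conditional mean zero, so $\mathrm E(h(\xi_j)\Lambda_ks)=P[hs]$ for all $j\le k$.

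By Lemma 2(a), $\mathrm E(Y\Lambda_ks)=0$. Hence $\operatorname{Cov}(T,\Lambda_ks)=P[h_Cs]$ for all $T\in\mathcal U_k$. Now choose
$$s=(I+(k-1)J)^{-1}h_C .$$
Then $\mathrm E(\Lambda_ks)^2=P[h_Cs]$, and this is the integral in (10). The Cauchy–Schwarz inequality gives the lower bound.

For the upper bound, note that $Js$ is the projection of $Ds$ onto $C$. Therefore
$$b=h-P[h]-s-(k-1)Ds\in B .$$
With $w=Ds-h/k$, and since $\Lambda_ks=s(\xi_1)+\sum_{j=2}^kDs(\xi_j)$, we have
$$P[h]+\Lambda_ks=\frac1k\sum_{j=1}^kh(\xi_j)-b(\xi_1)+\sum_{j=2}^k\big(w(\xi_j)-w(\xi_1)\big).$$
On the right side, approximate $b$ in $L_2(P)$ by $\nabla g$ with $g$ bounded, and $w$ by bounded functions. The resulting corrections $Y$ have mean zero under every stationary sequence. The variances of the estimators tend to $\mathrm E(\Lambda_ks)^2$.

Finally, $k/(1+(k-1)\lambda)$ increases to $1/\lambda$. By the spectral theorem, $\int\lambda^{-1}d\nu$ is the smallest $c^2\in[0,\infty]$ such that $|P[hs]|\le c\|Ds\|$ on $C$. Apply Lemma 1. ∎

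## 6. Autoregression

Let $U_j=1$, and let the embedded chain be the stationary solution of
$$X_j=\alpha X_{j-1}+\varepsilon_j,\qquad 0<\alpha<1,$$
where the $\varepsilon_j$ are independent and equal to $\pm1$ with probability $1/2$. The law $P_1$ of $X_0=\sum_{j\ge0}\alpha^j\varepsilon_{-j}$ is a Bernoulli convolution.

We fit Model Q with $q_\vartheta(x,y)=\varphi(y-\vartheta)$, $\vartheta\in[-1,1]$. Then $\hat\vartheta$ is eventually the sample mean. Write $\varepsilon=y-\alpha x\in V$. We have
$$f=y=\frac{\varepsilon-\alpha(y-x)}{1-\alpha}.$$
By Corollary 1 the sample mean is regular, with asymptotic variance $(1-\alpha)^{-2}$. Its *efficiency*, the ratio of the bound to this variance, is $e(\alpha)=\|A\varepsilon\|^2$.

**Theorem 5.** (a) *If $\alpha\le1/2$, then $e(\alpha)=0$.*

(b) *If $\alpha=(\sqrt5-1)/2$, then $0<e(\alpha)<1$.*

(c) *For all $\alpha\in(1/2,1)$ outside a set of Hausdorff dimension zero, $e(\alpha)=1$.*

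*Proof of* (a). Here $X_0$ almost surely determines $\varepsilon_0,\varepsilon_{-1},\dots$. So we can define $g(X_0)=\sum_{i=0}^{k-1}(1-i/k)\varepsilon_{-i}$. Then
$$g(X_1)-g(X_0)=\varepsilon_1-\frac1k\sum_{i=0}^{k-1}\varepsilon_{-i}.$$
Letting $k\to\infty$ gives $\varepsilon\in B$, and hence $A\varepsilon=0$.

*Proof of* (b). Since $\alpha^2+\alpha=1$, the values $(-1,-1,1)$ and $(1,1,-1)$ of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ both lead to $X_3=\alpha^3X_0$. Let $W$ be the indicator of the first event minus that of the second. Then $W$ is orthogonal to $g(X_3)-g(X_0)$ for bounded $g$, and hence to $\sum_{j\le3}b(\xi_j)$ for all $b\in B$. But $\mathrm E\,W(\varepsilon_1+\varepsilon_2+\varepsilon_3)=-1/4$. So $\varepsilon\notin B$ and $e(\alpha)>0$.

For the upper bound we construct $w\in V\cap B$ with $P[w\varepsilon]\ne0$. We use the infinite product of Erdős [7]. Let $\omega_k=2\pi\alpha^{-k}$ for $k\in\mathbb Z$. For $k\ge0$ the number $\alpha^{-k}+(-\alpha)^k$ is an integer. Hence $\sum_k|\sin\omega_k|<\infty$, and $\prod_k\cos\omega_k$ converges to a nonzero limit. Set
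$$c_k=\prod_{j>k}\cos\omega_j,\qquad\psi_k(x)=c_k\sin(\omega_kx).$$
The addition formula gives
$$\psi_k(\alpha x+\varepsilon)=\psi_{k-1}(x)+\varepsilon\,c_k\sin\omega_k\cos(\omega_{k-1}x).$$
The series $g_l=\sum_{k\le l}\psi_k$ converges uniformly on the support of $P_1$, and
$$\nabla g_l=w_l-\psi_l(x),\qquad w_l=\varepsilon\sum_{k\le l}c_k\sin\omega_k\cos(\omega_{k-1}x).$$
As $l\to\infty$, $w_l$ converges uniformly to some $w\in V$.

Since $Q\psi_l=\psi_{l-1}$, every weak limit point of the Cesàro means of $\psi_1,\psi_2,\dots$ is $Q$-invariant and hence constant. The constant is zero, because the $\psi_l$ are odd and $P_1$ is symmetric. So the Cesàro means of $\nabla g_l$ converge weakly to $w$, and $w\in B$.

We have $\mathrm E\cos(\omega_{k-1}X_0)=\prod_{j<k}\cos\omega_j$. Therefore
$$P[w\varepsilon]=\prod_{j\in\mathbb Z}\cos\omega_j\cdot\sum_{k\in\mathbb Z}\tan\omega_k .$$
Now $\tan\omega_0=0$, and $\tan\omega_k=(-1)^{k+1}\tan\omega_{-k}$ for $k\ge1$. So the sum equals
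$$2\sum_{k=1,3,5,\dots}\tan(2\pi\alpha^k).$$
All terms are positive, because $1/2<\alpha<3/4$ and $\alpha^3<1/4$. Thus $P[w\varepsilon]\neq0$, and $e(\alpha)<1$ by Corollary 1.

*Proof of* (c). We use three known results.

1. (Erdős and Kahane; see [22] and [25].) For all $a\in(0,1)$ outside a set of Hausdorff dimension zero, there are $c,\gamma>0$ with $|\prod_{j\ge0}\cos(a^j\omega)|\le c|\omega|^{-\gamma}$ for all $\omega\neq0$.

2. (Hochman [13]; see also [26, Section 6].) For all $\alpha\in(1/2,1)$ outside a set of Hausdorff dimension zero, there is $\delta>0$ with the following property. For infinitely many $l$, every nonzero polynomial $p$ of degree at most $l$ with coefficients in $\{-1,0,1\}$ satisfies $|p(\alpha)|\ge\delta^l$.

3. (Shmerkin [26, Theorem 6.2].) Let the $Y_j$ be i.i.d. uniform on a finite set $\mathcal D\subset\mathbb R$, and let $1/|\mathcal D|<a<1$. Suppose that for some $\delta>0$ and infinitely many $l$, the sums $\sum_{j<l}a^jy_j$ belonging to different words in $\mathcal D^l$ differ by at least $\delta^l$. Then the law $\mu$ of $\sum_{j\ge0}a^jY_j$ has $L^2$-dimension one. Equivalently, $\int|\hat\mu(\omega)|^2|\omega|^{-\gamma}d\omega<\infty$ for all $\gamma\in(0,1)$.

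Exclude the exceptional set in 2, and all $\alpha$ having a power in the exceptional set in 1. The excluded set has dimension zero. Fix an integer $r$ with $(2\alpha)^r>4$.

Let $\mu_k$ be the law of $\sum_{j\ne k}\alpha^j\varepsilon_{-j}$. Following the splitting device of [25], we divide the indices into residue classes modulo $r$. Discard the class of $k$, which can only increase the modulus of the Fourier transform. Apply 1, with $a=\alpha^r$ and $\gamma<1$, to a second class. Apply 3 to the remaining classes, with $a=\alpha^r$ and $|\mathcal D|=2^{r-2}$; the separation condition follows from 2. Only $r$ different cases occur, so
$$\sup_k\int|\hat\mu_k(\omega)|^2|\omega|^\gamma\,d\omega<\infty .$$
Hence $\mu_k$ has a density $p_k$, and these densities vanish outside a common bounded interval. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\mathrm E\big|\mathrm E(\varepsilon_{-k}\mid X_0)\big|=\frac12\int|p_k(x-\alpha^k)-p_k(x+\alpha^k)|\,dx=O(\alpha^{k\gamma/2}).$$
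The conditional expectations are bounded by one. So the series
$$\ell(X_0)=\sum_{k\ge0}\mathrm E(\varepsilon_{-k}\mid X_0)$$
converges in $L_2$. Put $s=\ell(x)+\varepsilon$. Then $Ss=\ell$. By the Markov property,
$$S^*s(X_1)=\sum_{k\ge-1}\mathrm E(\varepsilon_{-k}\mid X_1)=\ell(X_1).$$
Thus $s\in C$ and $\varepsilon=Ds$. It follows that $A\varepsilon=\varepsilon$. ∎

## 7. Remarks

**1.** Theorems 1, 2 and 3(a) do not use that $\rho_\vartheta$ is a conditional log-likelihood. They hold for any smooth criterion. This covers the nonparametric efficiency of the marginal maximum likelihood estimators in [18, Section 6]. With $\rho_\vartheta=\vartheta h-\vartheta^2/2$ it covers empirical estimators of $P[h]$ for $h,h^\vee\in L_2(P)$. Taking $U_j=1$ gives the results for Markov chains.

**2.** Suppose the embedded chain is reversible, and let $h\in L_2(P_1)$ be centered, with spectral measure $\mu_h$ for $Q$. Then $h_C=(h(x)+h(y))/2$. On functions of the form $g(x)+g(y)$, the operator $J$ replaces $g$ by $(I-Q)g/2$. So (10) becomes
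$$\int_{[-1,1]}\frac{1+z}{k+1-(k-1)z}\,\mu_h(dz).$$
This formula is valid for every $k$, and also when the asymptotic variance is infinite. If $\mu_h([-1,1])$ is concentrated at $z=0$, as for independent observations, it reduces to $\|h\|^2/(k+1)$.

**3.** Suppose $Q$ is deterministic. By the mean ergodic theorem, $B$ then contains all centered functions of $(x,y)$ in $L_2(P)$. The bound in every smooth Model Q is therefore zero. So $\hat\vartheta$ is inefficient whenever it has a nondegenerate limit at rate $n^{1/2}$.

**4.** The results concern the stationary experiment, as in [18]. Stationarity matters in Section 6, where the value of $X_0$ carries information about the unobserved past.

**5.** The bounds are sharp at each fixed $P$. For diffusive processes a finite asymptotic bound is attained by $\hat\vartheta$, which does not depend on $P$. The estimators that show sharpness in the other cases, and in Theorem 4, do depend on $P$. We do not claim that a single estimator attains the bound at all ergodic laws.
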